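# THE PRICE OF FORGETTING IN FIRST-FAILURE WARNING: ONE BIT OF MEMORY BEATS ANY WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A first-failure monitor for sequential LLM generation should warn rarely while missing a first failure with probability at most $\alpha$. Recent work adds a windowed summary of history to such monitors, but leaves open how much history is worth and what should be remembered. We determine the worst-case answer. Suppose that the best rule with access to the whole history has warning burden $w$, and that the first-failure hazard can be read from the monitor's window. For window-based monitors we find the worst-case optimal burden exactly, for every $\alpha$ and $w$. It does not depend on the window length, and it is about $\sqrt{2w}$ when $\alpha\ll\sqrt w\ll1$. For monitors that also keep $k$ persistent states, we show that it equals
$$\min\Big\{\frac{w}{w+\alpha},\ (k+1)w^{k/(k+1)}-kw\Big\}$$
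within a factor of three, uniformly in all parameters. One persistent bit therefore gives a polynomially better guarantee than any window. The upper bound comes from a coin flip or a randomized "$k$ strikes" rule, neither of which models the future. The lower bound holds against monitors that know the distribution, randomize, and change their update rule at every turn. For arbitrary processes and fitted hazards, a conformally calibrated strike rule satisfies a finite-sample oracle inequality against all history-dependent rules.

## 1 INTRODUCTION

Long conversations and reasoning chains are vulnerable to their first error, because later outputs build on it. Anonymous (2026) treat this error as a survival event. They estimate its hazard before each response is released, warn when the estimate is high, and calibrate the threshold so that a first failure goes unwarned with probability at most $\alpha$. Efficiency is measured by the *warning burden*, the probability that a conversation receives a warning.

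Their main modeling proposal is a geometric average of instability over the last $L$ turns. They prove that this feature cannot increase the oracle burden, since it enlarges the class of scores. Strict improvement follows from a margin assumption, called cascade separation, which they characterize in a Gaussian surrogate. These results do not say how large the margin can be in a sequential process, how much a window leaves unused, or whether a different kind of memory would do better. We therefore ask:

> *Research Question: How much warning burden does a monitor pay for forgetting, and how does that price fall as its memory grows?*

History has two uses here. The first is to predict the next failure, and log-loss measures it. The second is to decide when to warn. Risk accumulates over a conversation, whereas a warning is paid for only once. A turn with hazard 1% may be tolerable if it is the only risky turn and intolerable if a hundred more will follow. This second use remains when prediction is perfect, and turn-level metrics such as AUROC do not measure it.

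The second use can be large. Take $\alpha=0.01$, and suppose the optimal rule warns on 2% of conversations. The best window-based monitor may have to warn on 19.8%, although it knows the hazard exactly, and this is the worst case. In general, for small $w$ and $\alpha\ll\sqrt w$, we obtain the following.

| Memory in addition to an arbitrary window | Worst-case burden |
|---|---|
| none | $(1+o(1))\sqrt{2w}$ |
| one bit | $\Theta(w^{2/3})$ |
| $k$ states, $k$ fixed | $\Theta(w^{k/(k+1)})$ |
| $\log(1/w)$ states or more | $\Theta(w\log(1/w))$ |

**Contributions.** **First**, we determine the price of forgetting within a factor of three for every memory size, window length, miss level and oracle burden (Theorem 4.2). **Second**, we determine it exactly for window-based monitors (Theorem 4.3). This gives the largest cascade separation that a feature with no predictive value can produce. **Third**, we construct input timings on which every time-varying finite-state monitor behaves like a mixture of time-invariant ones with no more states (Lemma 3). This is the main tool for the lower bounds. **Fourth**, we extend the upper bounds to misspecified hazards and finite calibration samples, with no margin condition and no explicit dependence on the horizon (Theorem 4.5).

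## 2 RELATED WORKS

Our results draw on three areas.

**Online monitoring of LLMs.** The closest work is Anonymous (2026), whose objective we adopt. Schirmer et al. (2026) also calibrate alarms by risk control (Angelopoulos et al., 2024). Huang et al. (2026) and Baidya et al. (2026) learn to warn from trajectory prefixes, and Davidov et al. (2026) derive abstention rules from a value function. We know of no earlier sharp comparison between bounded-memory and unrestricted first-failure monitors.

**Decisions with finite memory.** Hellman and Cover (1970) found the limits of time-invariant finite-state hypothesis tests. Cover (1969) showed that time-varying tests escape such limits, so access to the turn index is a real obstacle for a lower bound. Sharan et al. (2018) show that short windows suffice for average next-step prediction when the past carries bounded information about the future. Randomization as a substitute for counting goes back to Morris (1978) and, in online algorithms, to Raghavan and Snir (1994). Our strike rule combines that idea with the geometric threshold law of randomized ski rental (Karlin et al., 1994). Its guarantee tends, as $k\to\infty$, to the curve $w\log(e/w)$ of the prophet inequality of Hill and Kertz (1983). *Our contribution is the law at finite memory, with matching lower bounds against time-varying monitors.*

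**Tools for the lower bound.** Choosing a random scale on which a bounded sequence looks constant is an idea of Drucker (2013), also used by Feige et al. (2017) and Qiao and Valiant (2019). We combine it with rank stabilization of finite maps, a standard device in automata theory. Lemma 2 is the usual argument for the index problem (Kremer et al., 1999). Lemma 5 is a variant of the extremality of Erlang laws among phase-type laws (Aldous and Shepp, 1987; O'Cinneide, 1991). We prove the forms we need.

## 3 METHODOLOGY

**Problem Formulation.** At turn $t\le T$ the monitor receives a pre-response observation $X_t$. Given $X_{1:t}$ and no earlier failure, the response fails with probability $\lambda_t=\lambda_t(X_{1:t})$. Equivalently, we first draw a whole path $X_{1:T}$ from the transition laws conditional on no failure so far, and then flip independent coins with biases $\lambda_t$. Let $\tau$ be the first failure time, with $\tau=\infty$ if there is none. Put $Y=\min\{\tau,T\}$ and $\pi=\mathbb P(\tau\le T)$. A conversation that ends early is padded with turns of zero hazard.

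A *monitor* has an independent random seed $\omega$ and chooses a warning time $\sigma\in\{1,\dots,T,\infty\}$. The event $\{\sigma\le t\}$ must be determined by $(\omega,X_{1:t})$. Its burden, miss rate and clean rate are
$$W=\mathbb P(\sigma\le Y),\qquad R=\mathbb P(\tau<\sigma),\qquad C=\mathbb P(\sigma=\tau=\infty).$$
These sum to one. Let $W^*(\alpha)$ be the infimum of $W$ over all monitors with $R\le\alpha$.

**Monitors with Bounded Memory.** A *$(k,L)$-monitor* keeps a state in $[k]=\{1,\dots,k\}$ and updates it by
$$S_t=f_t(\omega,S_{t-1},X_{t-L},\dots,X_t)\in[k]\cup\{\dagger\}.$$
It warns on entering the absorbing state $\dagger$. The maps $f_t$ are arbitrary and may depend on the distribution. The seed and the turn index are free. Let $W^*_{k,L}(\alpha)$ be the oracle burden of this class.

For example, let $X_t$ contain the semantic entropy, the instability $\widehat q_t$ and the covariates of Anonymous (2026). Thresholding a score in their current-turn class $\mathcal S_0$ gives a $(1,0)$-monitor. Their class $\mathcal S_H$ also uses a weighted average $H_t$ of $\widehat q_{t-L},\dots,\widehat q_{t-1}$, and gives $(1,L)$-monitors.

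**The Price of Forgetting.** Let $\mathcal P_L$ be the set of processes, of any horizon, whose hazard is a function of $(t,X_{t-L},\dots,X_t)$. For these processes, older history has no value for predicting the next failure. Define
$$\Psi_{k,L}(\alpha,w)=\sup\big\{W^*_{k,L}(\alpha):\ \text{the process is in }\mathcal P_L\text{ and }W^*(\alpha)\le w\big\}.$$
Theorem 4.5 treats processes outside $\mathcal P_L$.

**The Strike Rule.** Fix $k\ge1$, $h>0$ and a rate $\theta\ge0$.

1. Draw a budget $J\in\{0,\dots,k\}$ with $\mathbb P(J\le j)=(1+h)^{j-k}$.
2. At turn $t$, record a Poisson number of strikes with mean $\theta\lambda_t$.
3. Warn as soon as the total number of strikes is at least $J$.

Until the warning, the remaining budget lies in $[k]$. On $\mathcal P_L$ the rule is therefore a $(k,L)$-monitor.

For the analysis, let $\Gamma_1<\Gamma_2<\cdots$ be the arrivals of a unit Poisson process, and put $\Gamma_0=0$ and $\Lambda_t=\sum_{s\le t}\lambda_s$. The rule warns at the first $t$ with $\theta\Lambda_t\ge\Gamma_J$. Its guarantee is expressed by
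$$\beta_k(w)=\min_{h\ge0}\big\{(1+h)^{-k}+hkw\big\}=(k+1)w^{k/(k+1)}-kw,\qquad 0<w<1, \tag{1}$$
where the minimizer is $h=w^{-1/(k+1)}-1$.

**Calibrated Strike Rates.** Suppose the rule is run with a fitted hazard $\widehat\lambda_t>0$, whose partial sums are $\widehat\Lambda_t$. Give each of $n$ calibration conversations its own seed. Set $\theta_i=\Gamma_{J}/\widehat\Lambda_{Y}$, computed on conversation $i$, if that conversation fails, and set $\theta_i=0$ otherwise. The conversation is missed at rate $\theta$ exactly when $\theta_i>\theta$. We take $\widehat\theta$ to be the $\lfloor\alpha(n+1)\rfloor$-th largest $\theta_i$, which is the usual split-conformal choice.

## 4 THEORETICAL RESULTS

All proofs are in Appendix B. We begin with a guarantee that holds at every strike rate.

**Proposition 4.1 (Strike rule).** For every process and all $k,h,\theta$, the burden $W$ and miss rate $R$ of the strike rule satisfy
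$$W\le(1+h)^{-k}+hk\,W^*(R).$$

Our main theorem shows that no use of $k$ states improves much on the better of this rule and a coin flip. Throughout, $\alpha,w>0$ and $\alpha+w<1$.

**Theorem 4.2 (Memory law).** The function $\Psi_k=\Psi_{k,L}$ does not depend on $L$. For every $k\ge1$,
$$\frac13\min\Big\{\frac w{w+\alpha},\,\beta_k(w)\Big\}\ \le\ \Psi_k(\alpha,w)\ \le\ \min\Big\{\frac w{w+\alpha},\,\beta_k(w)\Big\}.$$

The term $w/(w+\alpha)$ is the burden of a *blind* monitor, which ignores the observations and warns at the first turn with that probability. Without persistent state, the answer is exact.

**Theorem 4.3 (Exact law for windows).** Let $x\in(0,1)$ solve $(1-x)e^x=1-w$, and let $\ell=\log\frac{1-w}{1-w-\alpha}$. Then
$$\Psi_1(\alpha,w)=\begin{cases}1-\alpha-\dfrac{\alpha(1-x)}{\ell},&\ell\le x,\\[2mm] \dfrac{w}{w+\alpha},&\ell\ge x.\end{cases}$$

As $\alpha\to0$, this tends to $w+(1-w)x$, which is asymptotic to $\sqrt{2w}$ for small $w$. There is a transition at $\ell=x$, or roughly at $\alpha=\sqrt{2w}$. Above it, an exact hazard and an arbitrarily long window guarantee nothing beyond the blind monitor.

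Let $W_0^*$ and $W_H^*$ be the oracle burdens of $\mathcal S_0$ and $\mathcal S_H$. Here scores may use an independent seed, and $\widehat q_t$ may be any $[0,1]$-valued feature.

**Corollary 1 (Cascade separation without predictive value).** Consider the processes whose hazard depends only on the features available to $\mathcal S_0$, and for which $W_H^*(\alpha)\le w$. The supremum of $W_0^*(\alpha)$ over these processes is exactly $\Psi_1(\alpha,w)$.

At $\alpha=0.1$, for instance, a historical feature with no effect on the hazard can lower the oracle burden from about 55% to 20%. Testing a feature's coefficient in the hazard model therefore does not test its value for warning.

**Corollary 2 (How much memory is needed).** If $\alpha\le\sqrt w$, then $\beta_k(w)/12\le\Psi_k(\alpha,w)\le\beta_k(w)$. As $w\to0$ in this regime:

1. $\Psi_k=\Theta(w^{k/(k+1)})$ for fixed $k$.
2. $\Psi_k=O(w\log(1/w))$ if and only if $k=\Omega(\log(1/w))$.
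3. No choice of $k$ gives a smaller order.

Thus $\log_2\log(1/w)+O(1)$ bits are necessary and sufficient for the best order that finite memory can guarantee. Our general lower bound uses very long conversations, but the square-root loss of windows already occurs in short ones.

**Proposition 4.4 (Short horizons).** Restrict the definition of $\Psi_{1,L}$ to horizons $T\le(L+1)(2\lceil w^{-1/2}\rceil+2)$. The supremum is still at least $\frac{1-w}{4}\min\{w/\alpha,\sqrt w\}$.

Finally, we drop the assumption that the window determines the hazard. Let $\widehat\lambda_t$ be any function of $(t,X_{t-L},\dots,X_t)$ with values in $(0,1)$. Its excess log-loss per conversation is
$$\mathcal E=\mathbb E\sum_{t\le Y}\mathrm{kl}(\lambda_t\,\|\,\widehat\lambda_t),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. This is the quantity that likelihood-based hazard fitting aims to minimize.

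**Theorem 4.5 (Oracle inequality for arbitrary processes).** Let $\delta=\sqrt{\mathcal E/\alpha}$. For every process:

(a) $W^*_{k,L}(\alpha)\le\Psi_k\big(\alpha,W^*(\alpha)+3\delta\big)+3\delta$.

(b) If $\widehat\lambda$ and $h$ are fixed before calibration on $n\ge1/\alpha$ i.i.d. conversations, the calibrated strike rule satisfies $\mathbb ER\le\alpha$ and
$$\mathbb EW\le(1+h)^{-k}+hk\Big(W^*(\alpha)+5\delta+\frac3{\sqrt{n\alpha}}\Big)+\sqrt{\mathcal E}.$$

If the last bracket is at most $w<1$ and $h$ is chosen as in (1), the bound becomes $\beta_k(w)+\sqrt{\mathcal E}$. The two uses of history appear separately: the window enters through $\mathcal E$, and persistent memory enters through $k$.

## 5 DISCUSSION

A longer window can improve the hazard estimate. Once the hazard is known, it does nothing more for the worst-case burden, while each additional persistent state improves the exponent. This suggests keeping windowed features in the hazard model and adding a small counter that does not decay.

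These are worst-case results, and we have not measured the gaps on LLM data. The upper bounds use randomization. For $k\ge2$, the constant is determined only within a factor of three. The lower bounds in Theorems 4.2 and 4.3 use horizons that are doubly exponential in the accuracy parameters, and Proposition 4.4 removes this only for the order of the bound at $k=1$. The memory law at polynomial horizons remains open for $k\ge2$.

## APPENDIX

## A TECHNICAL DETAILS

### A.1 Two Mixing Operations

Every class of monitors above is closed under mixtures. We use two such mixtures repeatedly.

**(M1)** Suppose $R\le a\le\pi$. Mixing with the monitor that never warns gives miss rate exactly $a$ and burden at most $1-a-C$. Indeed, that monitor has miss rate $\pi$ and the largest possible clean rate.

**(M2)** Suppose $R\le r$. Warning at the first turn with probability $(1-a/r)^+$, and otherwise running the monitor, gives miss rate at most $a$ and burden at most $W+(1-a/r)^+$.

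### A.2 An Idealized Experiment

The lower bounds reduce to the following experiment. Fix $\lambda\in(0,1)$ and a random integer $N\ge0$. A conversation consists of $M$ *risky* turns, each with hazard $\lambda$. With probability $w$ it is *bad* and $M=\infty$. Otherwise it is *good* and $M=N$.

A monitor is represented by an independent *pass count* $\nu\in\{0,1,\dots,\infty\}$. It lets $\nu$ risky turns through and warns at the next one. With the convention $(1-\lambda)^\infty=0$, its burden and miss rate are
$$W^{\rm id}=\mathbb E\big[(1-\lambda)^\nu;\ \nu<M\big],\qquad R^{\rm id}=\mathbb E\big[1-(1-\lambda)^{\nu\wedge M}\big]. \tag{2}$$

We call $\nu$ *$k$-phase* if its law is a finite mixture of laws of the form
$$\mathbb P(\nu\ge j)=e^\top A^j\mathbf 1,$$
where $A$ is a $k\times k$ substochastic matrix and $e$ is a coordinate vector. Lemma 4 shows that, on a suitable process, every $(k,0)$-monitor is approximately no better than a $k$-phase pass count.

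## B THEORETICAL DETAILS

### B.1 Proofs for Theoretical Results

**Proof of Proposition 4.1.** Let $Z$ be the number of Poisson arrivals in $(0,\theta\Lambda_Y]$. It is independent of $J$, and $W=\mathbb P(J\le Z)$.

For any monitor, the event $\{t\le Y,\ t<\sigma\}$ is determined before the failure coin at turn $t$ is flipped. Hence
$$R=\mathbb E\sum_{t\le Y,\ t<\sigma}\lambda_t. \tag{3}$$
For the strike rule this gives
$$\theta R\le\mathbb E\min\{\Gamma_J,\theta\Lambda_Y\}=\mathbb E\min\{J,Z\}.$$
The equality is optional stopping for the Poisson process, conditionally on $J$ and $\Lambda_Y$.

Put $F(z)=\mathbb P(J\le z)+h\,\mathbb E\min\{J,z\}$ for integers $z\ge0$. For $z<k$,
$$F(z+1)-F(z)=h\,\mathbb P(J\le z)+h\,\mathbb P(J>z)=h,$$
and $F$ is constant from $k$ onward. Therefore
$$W+h\theta R\le\mathbb EF(Z)=(1+h)^{-k}+h\,\mathbb E\min\{Z,k\}.$$

Now take any monitor $\sigma'$, with an independent seed, whose miss rate is $R'\le R$ and whose burden is $W'$. Bound $\min\{Z,k\}$ by $k$ on $\{\sigma'\le Y\}$ and by $Z$ elsewhere. By (3),
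$$\mathbb E\min\{Z,k\}\le kW'+\theta\,\mathbb E[\Lambda_Y;\ \sigma'>Y]\le kW'+\theta R.$$
Combine the last two displays and take the infimum over $\sigma'$. □

**Proof of Theorem 4.2.** Independence of $L$ is Lemma 1, so we take $L=0$.

*Upper bound.* Every monitor satisfies $\pi\le R+W$, so $\pi\le\alpha+w$. The blind monitor thus has miss rate $\pi\alpha/(w+\alpha)\le\alpha$.

For the strike rule, $R(\theta)=\mathbb P(\tau\le T,\ \theta\Lambda_\tau<\Gamma_J)$. This function is continuous. It tends to zero because $\Lambda_\tau>0$ almost surely on $\{\tau\le T\}$. Choose $h$ as in (1). If $R(0)\le\alpha$, the rate $\theta=0$ has burden $(1+h)^{-k}\le\beta_k(w)$. Otherwise some rate has $R(\theta)=\alpha$, and Proposition 4.1 gives $W\le\beta_k(w)$.

*Lower bound.* Put $c=(1-w)/\alpha>1$ and fix $s>0$. In the idealized experiment, take
$$1-\lambda=\frac1{1+s},\qquad \mathbb P(N\ge j)=z^j,\qquad z=\frac{1+s}{1+cs}.$$
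An unmonitored good conversation first fails at turn $j$ with probability $z^j(1-\lambda)^{j-1}\lambda=s(1+cs)^{-j}$. These probabilities sum to $1/c$, so the hypothesis of Lemma 4 holds.

For a $k$-phase $\nu$, define
$$\varphi(y)=\mathbb E(1+y)^{-\nu-1},\qquad p=\varphi(cs),\qquad v=1-\varphi(s).$$
Evaluating (2), and using $\varphi(s)\ge p$ and $\alpha c+w=1$, gives
$$W^{\rm id}=(1+s)\big[(1-w)p+w\varphi(s)\big]\ge p,$$
$$R^{\rm id}=\alpha\big[1-(1+cs)p\big]+w\big[1-(1+s)\varphi(s)\big]\ge\alpha(1-p)+wv-s.$$

If $v<1$, Lemma 5 shows that $\varphi^{-1/k}-1$ is concave on $(0,\infty)$. It is also nonnegative, so its value at $cs$ is at most $c$ times its value at $s$:
$$p^{-1/k}-1\le c\big[(1-v)^{-1/k}-1\big]. \tag{4}$$

Apply Lemma 4 with $\varepsilon=s$ to a monitor with $R\le\alpha$ and $W\le\Psi_k+s$. Let $s\to0$ along a sequence on which $(p,v)$ converges. The limit satisfies
$$p\le\Psi_k,\qquad wv\le\alpha p,$$
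and it satisfies (4) if $v<1$.

If $v\ge1/2$, then $\Psi_k\ge p\ge w/(2\alpha)$, which suffices.

If $v<1/2$, put $h=p^{-1/k}-1$. By (4) and the inequality $(1+y)^{1/k}\le1+y/k$,
$$hkw\le\frac{cwv}{1-v}\le2c\alpha p\le2p.$$
Then (1) gives $\beta_k(w)\le(1+h)^{-k}+hkw\le3p\le3\Psi_k$. □

**Proof of Theorem 4.3.** Define
$$G(y)=\frac{(1-w)\,y}{\ell\,(e^y-1+w)},\qquad \gamma=\max_{y\ge\ell}G(y).$$
The derivative $G'(y)$ has the sign of $(1-y)e^y-(1-w)$, so the maximum is attained at $y^*=\max\{x,\ell\}$. We have $G(x)=(1-x)/\ell$ and $G(\ell)=(1-w-\alpha)/(w+\alpha)$. The claimed value is therefore $1-\alpha-\alpha\gamma$ in both cases.

*Upper bound.* We may assume $\pi>\alpha$, since otherwise no warning is needed. Put $a=y^*/\ell\ge1$. Consider the monitor that warns independently at each turn with probability $1-(1-\lambda_t)^{a-1}$, where $0^0=1$. Its clean rate is
$$C_a=\mathbb E\,\Pi^a,\qquad \Pi=\prod_{t\le T}(1-\lambda_t).$$
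At a turn with hazard $\lambda$, a miss has probability
$$\lambda(1-\lambda)^{a-1}\le\frac{1-(1-\lambda)^a}{a}.$$
The numerator on the right is the probability of a warning or a miss at that turn. Summing over turns gives $R_a\le(1-C_a)/a$.

To bound $C_a$, take any monitor with miss rate at most $\alpha$ and burden $v<1-\alpha$. Let $E$ be the event that it never warns along the whole path $X_{1:T}$. Then $\mathbb P(E)\le1-v$, and its clean rate is $\mathbb E[\Pi;E]\ge1-\alpha-v$. Jensen's inequality yields
$$C_a\ge\frac{\mathbb E[\Pi;E]^a}{\mathbb P(E)^{a-1}}\ge(1-v)\Big(1-\frac\alpha{1-v}\Big)^a.$$
The right side is continuous and decreasing in $v$, and $W^*(\alpha)\le w$. Hence
$$C_a\ge c_*:=(1-w)e^{-y^*},\qquad R_a\le r_*:=\frac{1-c_*}{a},\qquad \frac{c_*}{r_*}=\gamma.$$

If $y^*=x$ then $r_*=\ell$, and if $y^*=\ell$ then $r_*=w+\alpha$. In both cases $r_*\ge\alpha$. Run this monitor with probability $\alpha/r_*$, and otherwise warn at once. The mixture has $R\le\alpha$ and $C\ge\alpha\gamma$. By (M1), we obtain a feasible monitor with burden at most $1-\alpha-\alpha\gamma$.

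*Lower bound.* Take a constant $N\ge2$ and $1-\lambda=e^{-\ell/N}$. Then $(1-w)[1-(1-\lambda)^N]=\alpha$, so Lemma 4 applies.

A 1-phase law is a mixture of laws $\mathbb P(\nu\ge j)=z^j$ with $z\in[0,1]$. For $z>0$, write $z(1-\lambda)=e^{-y/N}$, where $y\ge\ell$. Summing geometric series gives
$$C^{\rm id}:=1-W^{\rm id}-R^{\rm id}=(1-w)e^{-y},$$
$$R^{\rm id}=\frac{z\lambda}{1-z(1-\lambda)}\,(1-C^{\rm id})=\frac{e^{\ell/N}-1}{e^{y/N}-1}\,(1-C^{\rm id}).$$
The last fraction is at least $(\ell/y)e^{-y/N}$. Hence
$$C^{\rm id}\le\gamma_NR^{\rm id},\qquad \gamma_N=\sup_{y\ge\ell}e^{y/N}G(y).$$
This linear inequality also holds for $z=0$, and it passes to mixtures. Lemma 4 with $\varepsilon\to0$ now gives $\Psi_1\ge1-\alpha-\alpha\gamma_N$. Finally, $\gamma_N\to\gamma$ as $N\to\infty$, because $e^{y/2}G(y)\to0$ as $y\to\infty$. □

**Proof of Corollary 1.** We have $W^*\le W_H^*\le w$. The upper-bound monitor of Theorem 4.3 uses only the current hazard and its seed, so it is realized in $\mathcal S_0$.

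For the lower bound, use the process of Lemma 4. Encode the table of Lemma 2 in $\widehat q_1$, and put the index and the later symbols in the covariates. Since $H_2=\widehat q_1$, a score in $\mathcal S_H$ can warn at turn 2 on exactly the bad conversations. Thus $W_H^*(\alpha)\le w$. Every rule from $\mathcal S_0$ is a $(1,0)$-monitor, so the lower bound of Theorem 4.3 applies to it. □

**Proof of Corollary 2.** With $y=\log(1/w)$,
$$\beta_k(w)/w=1+(k+1)\big(e^{y/(k+1)}-1\big).$$
This decreases in $k$ and is at least $1+y$. As $y\to\infty$, it is $O(y)$ exactly when $y/(k+1)$ stays bounded. If $\alpha\le\sqrt w$, then
$$\frac{w}{w+\alpha}\ge\frac{\sqrt w}{2}\ge\frac{\beta_1(w)}{4}\ge\frac{\beta_k(w)}{4}.$$
All the claims now follow from Theorem 4.2. □

**Proof of Proposition 4.4.** By the padding in Lemma 1, it suffices to treat $L=0$. Let $m=\lceil w^{-1/2}\rceil$ and $\lambda=\alpha/(1-w)$.

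Start with the two turns of Lemma 2. Follow them with $2m$ turns, each of which shows 1 and has hazard $\lambda$, or shows 0 and has hazard zero. Draw $s$ and $j$ independently and uniformly from $[m]$. A bad conversation shows 1 at positions $s+1,\dots,s+m$. A good conversation shows 1 only at position $s+j$. Warning at turn 2 on the bad conversations gives $W^*(\alpha)\le w$.

Consider a $(1,0)$-monitor. By Lemma 2, we may treat $S_2$ as independent of the type and absorb it into the seed. The resulting error vanishes as $b\to\infty$, and we omit it. Let $\rho$ be the probability that the monitor warns at or before the risky turn of a good conversation. Then $W\ge(1-w)\rho$.

Fix the seed and $s$. If the monitor warns by position $s+m$ on the bad input, then it warns by position $s+j$ on the good input for some $j$, because it has no memory. So the first event has probability at most $m\rho$, and
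$$\alpha\ge R\ge\alpha(1-\rho)+w(1-m\rho)\big[1-(1-\lambda)^m\big].$$
If $\rho>1/(2m)$, then $\rho\ge\sqrt w/4$. Otherwise, the bound $1-(1-\lambda)^m\ge\frac12\min\{1,m\alpha\}$ gives $\rho\ge\frac14\min\{w/\alpha,mw\}$. Since $mw\ge\sqrt w$, the claim follows. □

**Proof of Theorem 4.5.** Let $\widehat{\mathbb P}$ have the same path law as $\mathbb P$ but hazards $\widehat\lambda_t$. This process lies in $\mathcal P_L$, and we mark its rates with hats.

The outcome of a monitor is determined by its seed and the record $(X_{1:Y},\tau)$. By the chain rule, the relative entropy between the two laws of this record is $\mathcal E$. The Hellinger and Pinsker inequalities give, for every outcome event $E$,
$$\Big|\sqrt{\mathbb P(E)}-\sqrt{\widehat{\mathbb P}(E)}\Big|\le\sqrt{\mathcal E},\qquad \big|\mathbb P(E)-\widehat{\mathbb P}(E)\big|\le\sqrt{\mathcal E}\le\delta. \tag{5}$$

(a) A monitor with miss rate at most $\alpha$ under one law has miss rate at most $\alpha(1+\delta)^2$ under the other. By (M2), restoring feasibility costs at most $1-(1+\delta)^{-2}\le2\delta$. Therefore
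$$\widehat W^*(\alpha)\le W^*(\alpha)+3\delta,\qquad W^*_{k,L}(\alpha)\le\widehat W^*_{k,L}(\alpha)+3\delta.$$
Now apply the definition of $\Psi_k$ to $\widehat{\mathbb P}$.

(b) Fix $\theta$, and let $R$ and $\widehat R$ be the miss rates of the strike rule under the two laws. By (5), (M2) and the inequality $1-y^2\le2(1-y)$,
$$\widehat W^*(\widehat R)\le W^*(\alpha)+\delta+\Big(1-\frac{\widehat R}{\alpha(1+\delta)^2}\Big)^+\le W^*(\alpha)+5\delta+2\Big(1-\frac R\alpha\Big)^+.$$
Apply Proposition 4.1 under $\widehat{\mathbb P}$, and then (5), to get
$$W\le(1+h)^{-k}+hk\Big[W^*(\alpha)+5\delta+2\Big(1-\frac R\alpha\Big)^+\Big]+\sqrt{\mathcal E}. \tag{6}$$

The function $R(\theta)=\mathbb P(\theta_i>\theta)$ is continuous on $[0,\infty)$. We can represent $\theta_i=\inf\{\theta\ge0:R(\theta)\le U_i\}$ with i.i.d. uniform variables $U_i$. Let $U$ be the $j$-th smallest of them, where $j=\lfloor\alpha(n+1)\rfloor$. Then $R(\widehat\theta)=\min\{U,R(0)\}$, so $\mathbb ER(\widehat\theta)\le j/(n+1)\le\alpha$.

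If $U\ge R(0)$, then $\widehat\theta=0$ and $W=(1+h)^{-k}$. So in every case, (6) holds at $\widehat\theta$ with $U$ in place of $R$. Since $\mathbb EU\ge\alpha-1/n$ and $\operatorname{Var}U\le\alpha/n$,
$$\mathbb E\Big(1-\frac U\alpha\Big)^+\le\frac1{n\alpha}+\frac1{2\sqrt{n\alpha}}\le\frac3{2\sqrt{n\alpha}}.$$
Taking expectations in (6) completes the proof. □

### B.2 Technical Lemmas and Proofs

**Lemma 1 (Removing the window).** $\Psi_{k,L}=\Psi_{k,0}$. Moreover, a lower bound for window 0 at horizon $T$ gives the same lower bound for window $L$ at horizon $(L+1)T$.

*Proof.* Given a process in $\mathcal P_L$, regard the whole window as the current observation. This produces a process in $\mathcal P_0$ and shows $\Psi_{k,L}\le\Psi_{k,0}$.

Conversely, take a process in $\mathcal P_0$ and insert $L$ blank turns of zero hazard after each turn. This does not increase $W^*$. During the block that begins with $X_t$, the window contains only $X_t$ and blanks.

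A $(k,L)$-monitor for the padded process can thus be simulated, one block per turn, by a $(k,0)$-monitor for the original process. The simulation warns at turn $t$ if the given monitor would warn anywhere in block $t$. It has the same clean rate and no larger miss rate. By (M1), we can match the miss rate with no larger burden. □

**Lemma 2 (A hidden type).** Let turn 1 show a table $u\in\{0,1\}^b$ with independent Bernoulli$(w)$ entries. Let turn 2 show an independent uniform index $i\in[b]$. Both turns have zero hazard, and the conversation is called bad when $u_i=1$. For every deterministic $(k,0)$-monitor, the law of $(S_2,u_i)$ is within total variation $\sqrt{\log(k+1)/(2b)}$ of the product of its marginals.

*Proof.* The state $S_2$ is a function of $(S_1,i)$, and $u_i$ is independent of $i$. By data processing and the independence of the entries,
$$I(S_2;u_i)\le I(S_1;u_i\mid i)=\frac1b\sum_{j=1}^b I(S_1;u_j)\le\frac{I(S_1;u)}b\le\frac{\log(k+1)}b.$$
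Apply Pinsker's inequality. □

**Lemma 3 (Removing the turn index).** For all $k\ge1$, $m\ge2$ and $\varepsilon>0$, there are an integer $T_0$ and random times $t_1<\dots<t_m\le T_0$ with the following property. Run any deterministic $(k,0)$-monitor, from any state, on the binary input that equals 1 exactly at these times. Let $\nu_0$ be the number of ones that occur strictly before its warning. Then some $k$-phase $\nu$ satisfies
$$\big|\mathbb P(\nu_0\ge j)-\mathbb P(\nu\ge j)\big|\le\varepsilon\qquad\text{for }1\le j\le m.$$

*Proof.* Choose an integer $D_2\ge(2mk/\varepsilon)^2$ and put $n=m^{D_2}$. Choose an integer $D_1\ge2(2n+1)k/\varepsilon$ and put $T_0=(2n+1)^{D_1}$. We draw the times in two stages, neither of which depends on the monitor.

*Stage 1: making zeros act as the identity.* Arrange the $T_0$ turns, in order, as the leaves of a complete $(2n+1)$-ary tree. Choose a depth uniformly from $\{0,\dots,D_1-1\}$, and then a node uniformly at that depth. Call its children *cells* $0,\dots,2n$.

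On an interval of zeros, the monitor applies a map of $[k]\cup\{\dagger\}$ to itself that fixes $\dagger$. Call the size of the image the *rank* of the interval. Ranks lie between 1 and $k+1$. A node's map is the composition of its children's maps, so its rank is at most the rank of each child. The mean ranks at successive depths telescope, which gives
$$\mathbb E\sum_{c=0}^{2n}\big(\operatorname{rank}(\text{cell }c)-\operatorname{rank}(\text{node})\big)\le\frac{(2n+1)k}{D_1}\le\frac\varepsilon2.$$
The sum is a nonnegative integer. So with probability at least $1-\varepsilon/2$, the node and all its cells have the same rank $r$. Condition on such a node.

Let $g_c$ be the map applied on cell $c$ when it contains only zeros, and let $V_c$ be its image. The image of $g_c\circ\cdots\circ g_0$ is contained in $V_c$ and has at least $r$ elements, so it equals $V_c$. Consequently $g_{c+1}$ maps $V_c$ bijectively onto $V_{c+1}$.

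For $i=1,\dots,n$, let *slot* $i$ consist of cells $2i-1$ and $2i$. To *mark* a slot is to put a 1 at its first turn. All other inputs are zero. An unmarked slot maps $V_{2i-2}$ bijectively onto $V_{2i}$. A marked slot also maps $V_{2i-2}$ into $V_{2i}$, because its second cell contains only zeros.

Label the elements of $V_0\setminus\{\dagger\}$ by $1,\dots,r-1$, and carry these labels forward through the unmarked bijections. In these labels every unmarked slot acts as the identity. A marked slot $i$ acts by a substochastic 0–1 matrix $A_i$, which we pad with zeros to size $k\times k$.

The state after cell 0 lies in $V_0$ and does not depend on the marks. If it is $\dagger$, then $\nu_0=0$, which is $k$-phase. Otherwise let $e$ be its coordinate vector.

*Stage 2: making the ones act alike.* Arrange the $n$ slots, in order, as the leaves of a complete $m$-ary tree. Choose a depth uniformly from $\{0,\dots,D_2-1\}$, and then a node $I$ uniformly at that depth. In each of its children $I_1,\dots,I_m$, independently mark one uniformly chosen slot. This defines $t_1,\dots,t_m$.

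Write $\bar A_I$ for the average of $A_i$ over the slots in $I$. By independence of the marks,
$$\mathbb P(\nu_0\ge j\mid I)=e^\top\bar A_{I_1}\cdots\bar A_{I_j}\mathbf 1.$$
In the Frobenius norm,
$$\frac1m\sum_{l=1}^m\|\bar A_{I_l}-\bar A_I\|_F^2=\frac1m\sum_{l=1}^m\|\bar A_{I_l}\|_F^2-\|\bar A_I\|_F^2.$$
Each squared norm on the right lies in $[0,k]$. Telescoping over the depths shows that the expectation of the left side is at most $k/D_2$.

The maximum absolute row sum of a $k\times k$ matrix is at most $\sqrt k$ times its Frobenius norm. It is at most one for a substochastic matrix. Replacing the factors one at a time therefore gives
$$\mathbb E\,\big|e^\top\bar A_{I_1}\cdots\bar A_{I_j}\mathbf 1-e^\top\bar A_I^{\,j}\mathbf 1\big|\le\sqrt k\ \mathbb E\sum_{l=1}^m\|\bar A_{I_l}-\bar A_I\|_F\le\frac{mk}{\sqrt{D_2}}\le\frac\varepsilon2.$$

Let the law of $\nu$ be the mixture, over both stages, of the laws with tails $e^\top\bar A_I^{\,j}\mathbf 1$. On the exceptional event of Stage 1, set $\nu=0$. The two errors sum to at most $\varepsilon$. □

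**Lemma 4 (Reduction to the idealized experiment).** Fix $k$, $\lambda\in(0,1)$ and a random integer $N\ge0$ with
$$(1-w)\,\mathbb E\big[1-(1-\lambda)^N\big]\le\alpha.$$
For every $\varepsilon>0$ there is a process in $\mathcal P_0$ with $W^*(\alpha)\le w$ on which every $(k,0)$-monitor satisfies
$$W\ge W^{\rm id}-\varepsilon,\qquad R\ge R^{\rm id}-\varepsilon$$
for some $k$-phase pass count.

*Proof.* Choose $m\ge2$ with $(1-\lambda)^m\le\varepsilon/3$. Choose $b$ so that the error in Lemma 2 is at most $\varepsilon/3$.

The process starts with the two turns of Lemma 2. Let $M=\infty$ for a bad conversation and $M=N$ for a good one, with $N$ drawn independently. Independently draw the times of Lemma 3 with accuracy $\varepsilon/(3m)$. During the next $T_0$ turns, show 1 at the first $M\wedge m$ of these times and 0 elsewhere. A turn has hazard $\lambda$ if it shows 1 and hazard zero otherwise.

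This process lies in $\mathcal P_0$. Warning at turn 2 on exactly the bad conversations has burden $w$ and miss rate at most $\alpha$.

The observation sets are finite, so every $(k,0)$-monitor is a finite mixture of deterministic ones. It suffices to treat a deterministic monitor. By Lemma 2, replacing $S_2$ with a copy independent of the type changes $W$ and $R$ by at most $\varepsilon/3$.

After this replacement, let $\nu_0$ be the monitor's pass count on the input that contains all $m$ ones. It is independent of $M$. The actual input agrees with that input through its last risky turn. Hence
$$W\ge\mathbb E\big[(1-\lambda)^{\nu_0};\ \nu_0<M\wedge m\big],\qquad R=\mathbb E\big[1-(1-\lambda)^{\nu_0\wedge M\wedge m}\big].$$

Apply Lemma 3 conditionally on $S_2$. It gives a $k$-phase $\nu$ such that the laws of $\nu_0$ and $\nu\wedge m$ are within total variation $\varepsilon/3$. Removing the truncation at $m$ changes each expression by at most $(1-\lambda)^m\le\varepsilon/3$, and yields (2). □

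**Lemma 5 (Concavity for $k$ phases).** Let $\nu$ be $k$-phase and $\varphi(s)=\mathbb E(1+s)^{-\nu-1}$. Then either $\varphi\equiv0$, or $\varphi^{-1/k}$ is concave on $(0,\infty)$.

*Proof.* Let $\mathcal K_k$ consist of the zero function and all functions $g^{-k}$ with $g$ positive and concave on $(0,\infty)$. It contains the nonnegative constants. It is closed under nonnegative linear combinations, because $(y,z)\mapsto(y^{-k}+z^{-k})^{-1/k}$ is concave and increasing on the positive quadrant.

For a single component of the mixture,
$$\varphi(s)=e^\top\big((1+s)\mathrm{Id}-A\big)^{-1}(\mathbf 1-A\mathbf 1).$$
It therefore suffices to prove the following by induction on $k$: for every substochastic $k\times k$ matrix $A$ and every vector $b\ge0$, each coordinate of $((1+s)\mathrm{Id}-A)^{-1}b$ lies in $\mathcal K_k$.

For $k=1$ the function is $b/(1+s-A)$, which lies in $\mathcal K_1$. For $k\ge2$, relabel so that the coordinate of interest is the first, and write
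$$A=\begin{pmatrix}a&p^\top\\ q&B\end{pmatrix},\qquad b=\begin{pmatrix}b_1\\ b'\end{pmatrix},\qquad Q(s)=\big((1+s)\mathrm{Id}-B\big)^{-1}=\sum_{j\ge0}\frac{B^j}{(1+s)^{j+1}}.$$
Block elimination shows that the first coordinate is
$$\frac{b_1+p^\top Q(s)b'}{d(s)},\qquad d(s)=1+s-a-p^\top Q(s)q.$$

The entries of $Q$ are convex in $s$, so $d$ is concave. Since $q\le\mathbf 1-B\mathbf 1$, we have $Q(s)q\le\mathbf 1$, and so $d(s)\ge s>0$.

By induction the numerator lies in $\mathcal K_{k-1}$. If it is zero, we are done. Otherwise it equals $g^{-(k-1)}$ with $g$ positive and concave, and the coordinate equals
$$\big(g^{(k-1)/k}\,d^{1/k}\big)^{-k}.$$
A weighted geometric mean of positive concave functions is concave, so this function lies in $\mathcal K_k$. □
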